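# Graph Symmetries Need Invariants of Nearly Quadratic Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal invariant networks are often built from polynomial invariants, whose degrees determine the tensor sizes used. For any permutation group on $n\ge3$ points, the invariants are generated in degree $n(n-1)/2$. Conjectures of Rybin, Sun and Luo suggest that a linear bound might hold for automorphism groups of graphs. We show that the worst-case generating degree for graphs with $n$ nodes is $n^2/(\log n)^{\Theta(1)}$. Graph structure therefore improves the general bound, but only by logarithmic factors. Nearly quadratic generators are needed already for row and column permutations of a matrix, where nearly linear degree separates all orbits. We also prove that degree $O(n^{3/2}\log n)$ separates orbits for every graph, and that degree $\Omega(n\log n)$ is sometimes necessary.

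## 1. Introduction

A standard way to approximate an invariant function is to compute some invariant polynomials and pass their values to a multi-layer perceptron (Yarotsky, 2022). An invariant of degree $D$ can be approximated by a network with tensors of size $D$. Maron et al. (2019) combined this with the degree bound of Göbel (1995) to obtain universal networks with tensors of size $n(n-1)/2$, for every subgroup of $S_n$.

Göbel's bound is attained by the alternating group $A_n$. This example does not come from small graphs: a graph with automorphism group $A_m$ has exponentially many nodes in $m$ (Liebeck, 1983). Rybin, Sun and Luo (2023) asked how much is gained when the group is the automorphism group of a graph with $n$ nodes. For image translations they bounded the degrees of generators by a Davenport constant. For general graphs they conjectured that tensor size $n$ suffices (Conjecture A), and even the size of the largest orbit (Conjecture B).

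For unrestricted networks, Conjecture A follows from Ravanbakhsh (2020), because every subgroup of $S_n$ has a regular orbit on $n$-tuples. That argument uses neither graphs nor polynomials. We study the question it leaves open, which underlies the approach of Rybin, Sun and Luo: how much does graph structure lower the *degrees* of the invariants?

In Section 3 we determine the worst-case generating degree up to a factor $\log n$. It is almost quadratic, so both conjectures fail badly as statements about generators. In Section 4 we show that separating orbits, which suffices for uniform approximation, is polynomially cheaper in the worst case. Table 1 summarizes the bounds.

| Worst case over graphs | Göbel's bound | Lower bound here | Upper bound here |
|---|---|---|---|
| Generating degree | $n^2$ | $n^2\log\log n/\log^2 n$ | $n^2\log\log n/\log n$ |
| Separating degree | $n^2$ | $n\log n$ | $n^{3/2}\log n$ |

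*Table 1. Degree bounds, up to constant factors.*

We close with related work. Thiéry (2000) studied generators for weighted graphs on $m$ vertices, a permutation action on $n=\binom m2$ points. Hordan et al. (2026) proved that degree $O(m^3)=O(n^{3/2})$ separates weighted graphs, by averaging indicator polynomials. We use the same averaging and reach this exponent for the automorphism group of every graph. Domokos and Schefler (2025) compare separating and generating degrees of finite groups. Our upper bounds rely on the unaffected stabilizer theorem of Babai (2016). They also combine Benson's form of the argument of Fogarty (2001) with the covering idea behind the Davenport constant bound of van Emde Boas and Kruyswijk (1969). Our constructions use parity gadgets in the style of Cai, Fürer and Immerman (1992), and Landau's use of cycles of coprime lengths.

## 2. Preliminaries

Graphs are simple and undirected. Nodes may carry types, which automorphisms must preserve. Logarithms are natural unless a base is shown. We write $[r]=\{1,\dots,r\}$, and $\zeta_q$ for a primitive $q$-th root of unity.

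All algebras are commutative, graded and finitely generated, with degree zero part $\mathbb C$. Let $\beta(A)$ be the least $D$ such that $A$ is generated in degrees at most $D$. For $G\le\operatorname{Sym}(\Omega)$ put
$$\mathbb C[\Omega]=\mathbb C[x_v:v\in\Omega],\qquad \beta(G)=\beta(\mathbb C[\Omega]^G).$$
Real coefficients give the same value. Let $\beta_{\rm sep}(G)$ be the least $D$ such that invariants of degree at most $D$ separate the $G$-orbits in $\mathbb R^\Omega$.

Both numbers describe the model
$$x\mapsto h(F_1(x),\dots,F_k(x)),\tag{1}$$
where the $F_i$ are invariant polynomials of degree at most $D$ and $h$ is smooth. By the Stone–Weierstrass theorem, this model approximates all continuous invariant functions on compact sets exactly when $D\ge\beta_{\rm sep}(G)$. It represents all invariant polynomials exactly when $D\ge\beta(G)$. Indeed, every homogeneous Taylor component of (1) at $0$ lies in the algebra generated in degrees at most $D$. For smaller $D$, even approximation with all derivatives fails.

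We use two classical facts (Derksen and Kemper, 2015).

**(F1)** An equivariant graded surjection $A\to A'$ is surjective on invariants, so $\beta(A^G)\ge\beta(A'^G)$. By Maschke's theorem, this applies when $A=\mathbb C[\Omega]$ and $A'$ is generated by a $G$-stable space of linear forms.

**(F2)** (Weyl) The algebra $(A^{\otimes m})^{S_m}$ is generated by the power sums $\sum_i f^{(i)}$. Here $f$ is a product of at most $m$ generators of $A$, and $f^{(i)}$ is its copy in factor $i$. In particular, $\beta((A^{\otimes m})^{S_m})\le m\beta(A)$.

Let $\mathsf B(n)$ and $\mathsf S(n)$ be the maxima of $\beta(\operatorname{Aut}\Gamma)$ and $\beta_{\rm sep}(\operatorname{Aut}\Gamma)$ over graphs $\Gamma$ with $n$ nodes. By Lemma B.1, these maxima are the same with or without node types. Both are nondecreasing in $n$, since one can add an isolated node of a new type.

> **Question.** How fast do $\mathsf B(n)$ and $\mathsf S(n)$ grow?

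## 3. Degrees of Generating Invariants

**Theorem 3.1.** *There are constants $c,c'>0$ such that, for all large $n$,*
$$c\,\frac{n^2\log\log n}{\log^2 n}\ \le\ \mathsf B(n)\ \le\ c'\,\frac{n^2\log\log n}{\log n}.$$

The same behaviour appears for data on pairs of objects of two types, such as users and items.

**Theorem 3.2.** *Let $S_a\times S_b$ permute the rows and columns of $a\times b$ matrices. If $a$ is large and $b\ge\log^2a$, then*
$$\beta(S_a\times S_b)\ge a^2/\log^2a.$$
*For all $a$ and $b$,*
$$\beta(S_a\times S_b)\le a\cdot b!,\qquad \beta_{\rm sep}(S_a\times S_b)\le ab\,\bigl(b+\log_2(2\cdot b!)\bigr).$$

For $a\ne b$ this is the automorphism group of the rook's graph, which is vertex-transitive and has $n=ab$ nodes. With $b=\lceil\log^2a\rceil$, its generating degree is $n^{2-o(1)}$ and its separating degree is at most $n^{1+o(1)}$.

The upper bound in Theorem 3.1 rests on a structural result. Very large alternating composition factors of a graph's automorphism group come only from interchangeable copies of small subgraphs.

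**Theorem 3.3.** *Let $G=\operatorname{Aut}\Gamma$, where $\Gamma$ has $n$ nodes and $n$ is large, and let $d\ge2\sqrt n$. There is a possibly empty family of disjoint node sets $U_j=B_j\times[m_j]$ with $m_j>d$, and there are groups $L_j\le\operatorname{Sym}(B_j)$, such that:*

1. *The group $M=\prod_j L_j\wr S_{m_j}$, acting trivially outside $U=\bigcup_jU_j$, is a normal subgroup of $G$.*
2. *We have $G=MC$, where each element of the subgroup $C$ acts on $U$ as $(u,i)\mapsto(\pi u,i)$. Here $\pi$ is a permutation of $\bigsqcup_jB_j$ that permutes the sets $B_j$.*
3. *The group $G/M$ has no composition factor $A_m$ with $m>d$.*

We prove the lower bound in Theorem 3.1 here. The other proofs are in Appendix A. The first ingredient is a small algebra with a generator of high degree. The second is a graph whose invariant ring maps onto that algebra.

Define
$$E_r=\mathbb C[\lambda_1,\dots,\lambda_r,\varepsilon_1,\dots,\varepsilon_r]/(\varepsilon_1^2,\dots,\varepsilon_r^2),\qquad \deg\lambda_i=\ell,\quad\deg\varepsilon_i=s.$$
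The group $S_r$ permutes the pairs $(\lambda_i,\varepsilon_i)$. The group $\mu_N$ of $N$-th roots of unity multiplies all $\varepsilon_i$ by a common scalar.

**Lemma 3.4.** *For $1\le N\le r$ we have $\beta(E_r^{S_r\times\mu_N})\ge \ell N(r-N)+sN$.*

*Proof.* Grade the invariants also by the number of factors $\varepsilon_i$. Only multiples of $N$ occur, and the part with no such factor is $\Lambda=\mathbb C[\lambda]^{S_r}$. Let $E^{(N)}$ be the part with $N$ factors.

Choose generators homogeneous for both gradings. A nonzero product of generators lying in $E^{(N)}$ has exactly one factor outside $\Lambda$. So if the invariant algebra is generated in degrees at most $D$, the $\Lambda$-module $E^{(N)}$ is too.

An element of $E^{(N)}$ is determined by its coefficient of $\varepsilon_1\cdots\varepsilon_N$. This coefficient is an arbitrary element of $\mathbb C[\lambda]^{S_N\times S_{r-N}}$. That ring is a graded direct summand of the free $\Lambda$-module $\mathbb C[\lambda]$, so it is free. Dividing Hilbert series shows that the $\lambda$-degrees of a basis are counted by
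$$\frac{\prod_{i=1}^r(1-q^i)}{\prod_{i=1}^N(1-q^i)\prod_{i=1}^{r-N}(1-q^i)}.$$
This polynomial has degree $N(r-N)$. Hence $D\ge \ell N(r-N)+sN$. ∎

The lemma is strongest when $N$ is close to $r/2$. Each pair $(\lambda_i,\varepsilon_i)$ must then carry a character of order $N$, while occupying very few nodes. We obtain this character as a product of characters of small coprime orders.

*Proof of the lower bound in Theorem 3.1.* Let $q_1,\dots,q_s\ge2$ be pairwise coprime, with $s\ge3$. Put $N=\prod_j q_j$ and $Q=\sum_j q_j$. Read the index $j$ modulo $s$.

A *$q$-ring* is a cycle of length $3q$ with three node types repeating in order. Its automorphism group is $\mathbb Z_q$. We index its nodes of the first type by $\mathbb Z_q$ in cyclic order.

The graph has a shared part, consisting of one $q_j$-ring for each $j$, with indexed nodes $c_{j,k}$. For each $i\in[r]$ it also has:

- a root $\rho_i$;
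- an $\ell$-ring, with indexed nodes $p_{i,k}$, all of whose nodes are adjacent to $\rho_i$;
- nodes $t_{i,j,\alpha}$ adjacent to $\rho_i$, for $j\in[s]$ and $\alpha\in\mathbb Z_2$;
- nodes $v_{i,j,\alpha,\alpha',k}$ adjacent to $t_{i,j,\alpha}$, $t_{i,j+1,\alpha'}$ and $c_{j,k}$, for $j\in[s]$, $\alpha,\alpha'\in\mathbb Z_2$ and $k\in\mathbb Z_{q_j}$.

Each shared ring has its own three types. The $\ell$-rings all use the same three further types, and the roots have one common type. The type of a node $t$ or $v$ is its letter together with $j$. The number of nodes is
$$r(1+3\ell+2s+4Q)+3Q.\tag{2}$$

An automorphism permutes the indices $i$, rotates the rings, and swaps some of the pairs $\{t_{i,j,0},t_{i,j,1}\}$. Every such choice extends uniquely to the nodes $v$. The automorphism group is therefore
$$G=\bigl((\mathbb Z_\ell\times\mathbb Z_2^s)\wr S_r\bigr)\times\prod_j\mathbb Z_{q_j}.$$

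Writing $x(v)$ for $x_v$, consider the linear forms
$$w_i=\sum_k\zeta_\ell^{k}\,x(p_{i,k}),\qquad z_{ij}=\sum_{\alpha,\alpha',k}(-1)^{\alpha+\alpha'}\zeta_{q_j}^k\,x(v_{i,j,\alpha,\alpha',k}).$$
They are linearly independent and span a $G$-stable space. By (F1),
$$\beta(G)\ge\beta(A^G),\qquad A=\mathbb C[w,z]/(z_{ij}^2:i\in[r],\,j\in[s]).$$

We first take invariants of $(\mathbb Z_\ell\times\mathbb Z_2^s)^r$, which acts diagonally on monomials. Rotating the $i$-th $\ell$-ring forces the exponent of $w_i$ to be divisible by $\ell$. Swapping the pair $t_{i,j,0},t_{i,j,1}$ negates exactly $z_{i,j-1}$ and $z_{ij}$. Thus, for each $i$, an invariant monomial contains all of $z_{i1},\dots,z_{is}$ or none of them. These invariants form a copy of $E_r$, with
$$\lambda_i=w_i^\ell,\qquad \varepsilon_i=z_{i1}\cdots z_{is}.$$
Rotations of the shared rings multiply all $\varepsilon_i$ by a common root of unity. By coprimality, this root ranges over $\mu_N$. So $A^G=E_r^{S_r\times\mu_N}$, and for $N\le r$ Lemma 3.4 gives
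$$\beta(G)\ge \ell N(r-N)+sN.\tag{3}$$

Now take $\ell=\lceil\log^2n/\log\log n\rceil$ and $r=\lfloor\delta n/\ell\rfloor$, where $\delta>0$ is a small constant. Lemma B.2 provides moduli with $r/4<N\le r/2$ and $Q=O(\ell)$. For small $\delta$, the count (2) is at most $n$. The right side of (3) is at least $3\ell r^2/16=\Omega(n^2/\ell)$. ∎

## 4. Degrees for Function Approximation on Graphs

Uniform approximation in model (1) requires only separation of orbits. For this task the exponent $2$ can be lowered for all graphs.

**Theorem 4.1.** *There are constants $c,c'>0$ such that, for all large $n$,*
$$c\,n\log n\ \le\ \mathsf S(n)\ \le\ c'\,n^{3/2}\log n.$$

Hence polynomial features of degree $O(n^{3/2}\log n)$ give a universal model on every graph, while features of degree $O(n)$ do not. The proof is in Appendix A. We have not determined the exponent of $\mathsf S(n)$, and we propose the following replacement for the linear degree bound.

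**Conjecture 4.2.** $\mathsf S(n)\le n(\log n)^{O(1)}$.

## 5. Examples

Table 2 evaluates (2) and (3) with $\ell=Q$ and $r=2N$. These graphs are far larger than those with at most seven nodes checked by Rybin, Sun and Luo.

| Moduli $q_j$ | Number of nodes | Generating degree is at least |
|---|---|---|
| 2, 3, 5 | 4,650 | 9,090 |
| 2, 3, 5, 7 | 53,811 | 750,540 |
| 2, 3, 5, 7, 11 | 956,424 | 149,422,350 |

*Table 2. Instances of the construction in Section 3.*

## 6. Conclusion

Automorphism groups of graphs have generating degree $o(n^2)$, and no bound $O(n^{2-\epsilon})$ holds, even for vertex-transitive graphs. Bounds on generators therefore cannot give a polynomial improvement in tensor size. Bounds on separating invariants can. A factor $\log n$ remains open for generators, and the correct exponent remains open for separation.

## A. Proofs of Main Theorems

We quote three results on permutation groups. The cited proofs of the last two use the classification of finite simple groups.

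**(G1)** (Dixon and Mortimer, 1996, Theorem 5.2A.) For $m\ge10$, every proper subgroup of $A_m$ of index less than $\binom m2$ is a point stabilizer.

**(G2)** (Babai, 2016, Theorem 1.3.1(a).) Let $H\le S_n$, and let $\phi:H\to A_k$ be surjective, with $k>\max(8,2+\log_2n)$. Call a point $v$ *unaffected* if $\phi(H_v)=A_k$. Then the pointwise stabilizer of all unaffected points maps onto $A_k$.

**(G3)** (Maróti, 2002, Corollary 1.1.) A primitive group of degree $m$ that does not contain $A_m$ has order less than $50m^{\sqrt m}$.

### Proof of Theorem 3.3

*Step 1: the large factors.* Fix a chief series of $G$. Let $T_j$, $j\in J$, be those simple direct factors of its chief factors that are alternating of degree $m_j>d$. From $\prod_j(m_j!/2)\le n!$ we get $|J|\le(1+o(1))\sqrt n<d$.

Conjugation permutes the $T_j$. Let $G_0$ be the kernel of this action, so that $|G/G_0|\le|J|!<|T_j|$ for every $j$. Let $I_j$ be the set of the $m_j$ point stabilizers in $T_j$. Conjugation gives a homomorphism
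$$\phi=(\phi_j)_j:G_0\to\prod_j\operatorname{Aut}(T_j)=\prod_j\operatorname{Sym}(I_j).$$

We claim that its image contains $\prod_j\operatorname{Alt}(I_j)$. Let $X/Y$ be a chief factor composed of some of the $T_j$. Since $|X/Y|>|G/G_0|$, minimality gives $(G_0\cap X)Y=X$. Since $\ker\phi$ centralizes $X/Y$, we have $\ker\phi\cap X\le Y$. So all $T_j$, counted with multiplicity, are composition factors of $\phi(G_0)$. They are then composition factors of $\phi(G_0)\cap\prod_j\operatorname{Alt}(I_j)$, because the corresponding quotient is abelian. Comparing orders proves the claim.

*Step 2: the blocks.* For a node $v$, the group $\phi_j((G_0)_v)\cap\operatorname{Alt}(I_j)$ has index at most $n<\binom{m_j}2$ in $\operatorname{Alt}(I_j)$. By (G1), it is the whole alternating group or the stabilizer of one $i\in I_j$. In the second case put $v$ in the *block* $B_{j,i}$. Let $U_j=\bigcup_iB_{j,i}$.

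These definitions respect conjugation. Hence $G$ permutes the sets $U_j$ and the blocks, and $gB_{j,i}=B_{j,\phi_j(g)i}$ for $g\in G_0$. By Step 1, a node in $U_j\cap U_{j'}$ with $j\ne j'$ would have at least $m_jm_{j'}>n$ images. So the $U_j$ are disjoint.

*Step 3: automorphisms of small support.* Fix $j$, identify $I_j$ with $[m_j]$, and put $k=\lceil\log_2n\rceil+9$. For large $n$ we have $m_j\ge3k$. Let $T\subset[m_j]$ have size $k$, and apply (G2) to $\phi_j^{-1}(\operatorname{Alt}(T))$. Every node outside the blocks indexed by $T$ is unaffected. Hence every even permutation of $T$ is induced by an element of $G_0$ supported on those blocks. In particular, the blocks are nonempty.

For each $i$, choose such an element $h_i$ taking block $1$ to block $i$, with $h_1$ the identity. Put $B_j=B_{j,1}$, and write $(u,i)$ for $h_iu$. We claim:

$(*)$ *The nodes $(u,i)$ and $(u,i')$ have the same neighbours outside blocks $i$ and $i'$.*

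The automorphism $h_{i'}h_i^{-1}$ maps the first node to the second. It is supported on the blocks indexed by a set $T_0\supseteq\{i,i'\}$ of size at most $2k$. This proves $(*)$ for neighbours outside those blocks.

Now let $w$ lie in a block $l\in T_0\setminus\{i,i'\}$. Choose a $k$-set $T$ with $T\cap T_0=\{l\}$, and an automorphism $g$ supported on the blocks of $T$ that moves block $l$. Then $g$ fixes $(u,i)$ and $(u,i')$, and $gw$ lies outside the blocks of $T_0$. The previous case, applied to $gw$, completes the proof of $(*)$.

*Step 4: exchanging blocks.* Consider the map that exchanges $(u,i)$ with $(u,i')$ for all $u$ and fixes everything else. It preserves types and edges inside blocks. By $(*)$, it preserves edges from these two blocks to all other nodes. For edges between the two blocks, take a third index $l$ and apply $(*)$ three times:
$$(u,i)\sim(u',i')\iff(u,i)\sim(u',l)\iff(u,i')\sim(u',l)\iff(u,i')\sim(u',i).$$
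Thus $G$ contains $S_{m_j}$ acting on the second coordinate. Let $L_j$ be the group of automorphisms supported on $B_j$. Then $M=\prod_jL_j\wr S_{m_j}$ is a subgroup of $G$.

*Step 5: the quotient.* Let $g\in G$. After multiplying by an element of $\prod_jS_{m_j}$, we may assume that $g$ maps each $U_j$ to some $U_{j'}$ by $(u,i)\mapsto(g_iu,i)$.

Fix $i\ne1$. By $(*)$, the nodes $(g_iu,i)$, $(g_1u,1)$ and $(g_1u,i)$ have the same neighbours outside blocks $1$ and $i$ of $U_{j'}$. Exchanging block $1$ with a third block shows that $(g_iu,i)$ and $(g_1u,i)$ also have the same neighbours in block $1$. Moreover, $g_1g_i^{-1}$ preserves types and edges inside a block. So applying $g_1g_i^{-1}$ in block $i$ alone is an automorphism, and it lies in $M$.

Multiplying by these elements makes every $g_i$ equal to $g_1$. This proves (2), with $C$ the group of all automorphisms of the stated form. Elements of $C$ permute the groups $L_j$ and $S_{m_j}$ by conjugation, which proves (1). Finally, $M$ has a composition factor $A_{m_j}$ for each $j\in J$, so (3) follows from the Jordan–Hölder theorem. ∎

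### Proof of the upper bound in Theorem 3.1

For a finite group $H$ acting on an algebra $A$, let $\tau(H,A)$ be the least $D$ such that $A$ is generated as an $A^H$-module in degrees at most $D$. We use the rules of Lemma B.3 throughout.

Let $1\le t\le\log^2n$ be an integer, and apply Theorem 3.3 with $d=n/t$. Then $\sum_j|B_j|\le t$.

*The set $U$.* Put $A=\mathbb C[U]^M$. Göbel's bound gives $\beta(L_j)\le|B_j|^2$. By (F2), $\beta(A)\le\max_jm_j|B_j|^2\le nt$. By part (2) of Theorem 3.3, $G$ acts on $A$ through a group of order at most $t!$. Therefore
$$\tau(G,A)\le(t!-1)\,nt.\tag{4}$$

*An orbit $\Delta$ outside $U$.* The group induced on $\Delta$ is a quotient of $G/M$. By Lemma B.4, it lies in $S_u\wr P_0\wr S_k$, where $P_0$ has degree $m$, $|\Delta|=umk$ and $u,k\le\sqrt n$. Put
$$A_1=\mathbb C[x_1,\dots,x_u]^{S_u},\qquad A_2=(A_1^{\otimes m})^{P_0}.$$
Taking invariants successively under $S_u^{mk}$, $P_0^k$ and $S_k$ gives
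$$\tau(G,\mathbb C[\Delta])\le mku^2+k\,\tau(P_0,A_1^{\otimes m})+k^2\beta(A_2).\tag{5}$$

If $m\le d$, enlarge $P_0$ to $S_m$. Then $\tau(P_0,A_1^{\otimes m})\le um^2$, and $\beta(A_2)\le um$ by (F2). So (5) is at most $|\Delta|(u+m+k)\le2|\Delta|d$.

If $m>d$, then $k\le t$ and $\theta=\log|P_0|$ satisfies $1\le\theta=O(\sqrt n\log n)$. We have $\tau(P_0,A_1^{\otimes m})\le um\theta$, and hence $\beta(A_2)\le2um\theta$. So (5) is at most $|\Delta|(u+\theta+2t\theta)$. This is again at most $2|\Delta|d$ for large $n$.

*Combining the parts.* The algebra of all $M$-invariants is $A\otimes\bigotimes_\Delta\mathbb C[\Delta]$. It is generated in degrees at most $nt$. Adding the module bounds and applying Lemma B.3(a) gives
$$\beta(G)\le\frac{2n^2}{t}+t!\,nt.$$
Take $t=\lfloor\log n/(2\log\log n)\rfloor$, so that $t!\le\sqrt n$. Then
$$\beta(G)\le(4+o(1))\,\frac{n^2\log\log n}{\log n}.\qquad∎$$

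*Remark.* The remaining factor $\log n$ comes only from (4). By Cziszter and Domokos (2013), $t!$ can be replaced there by the largest generating degree over all complex representations of $S_t$. A positive answer to Question 1 of Hegedűs, Maróti and Pyber (2019) would bound that degree by $\exp(O(\sqrt{t\log t}))$. One could then take $t$ of order $\log^2n/\log\log n$, and the lower bound in Theorem 3.1 would be sharp. We do not prove that bound here.

### Proof of Theorem 3.2

Put $r=\lceil3a/\log a\rceil$, and take $q_1,\dots,q_s$ from Lemma B.2, with product $N$ and sum $Q$. For large $a$ we have $Q\le b$ and $rs+Q\le a$.

Label $Q$ of the columns by pairs $(j,k)$ with $j\in[s]$ and $k\in\mathbb Z_{q_j}$. Define a matrix $y$ as follows.

- For each $(j,k)$, one row has entry $2j$ in column $(j,k)$, entry $2j+1$ in column $(j,k+1)$, and zeros elsewhere.
- Exactly $rs$ rows are zero.
- All remaining rows consist of ones.

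Let $K$ be the stabilizer of $y$. It permutes the zero rows arbitrarily. Independently, it acts on the labelled columns as the rotation group $R=\prod_j\mathbb Z_{q_j}$.

For each zero row $u$, let $w_u$ be the sum of the variables in that row, and put $z_{uj}=\sum_k\zeta_{q_j}^kx_{u,(j,k)}$. These forms are linearly independent, and $K$ acts on their span as $S_{rs}\times R$. By Lemma B.1 and (F1),
$$\beta(S_a\times S_b)\ge\beta\bigl(\mathbb C[w,z]^{S_{rs}\times R}\bigr).$$

Index the zero rows by $(i,h)\in[r]\times\mathbb Z_s$. Define a graded homomorphism to $\mathbb C[\lambda,\eta]/(\eta_{ij}^2)$, where all variables have degree one, by
$$w_{(i,h)}\mapsto\lambda_i,\qquad z_{(i,h),j}\mapsto\zeta_s^h\,\eta_{ij}.$$
It is $R$-equivariant when $R$ scales $\eta_{ij}$ as it scales $z_{uj}$. Put $\varepsilon_i=\eta_{i1}\cdots\eta_{is}$.

Consider the power sum $\sum_uw_u^m\prod_jz_{uj}^{\alpha_j}$. Its image vanishes unless every $\alpha_j\le1$ and $s$ divides $\sum_j\alpha_j$. The two remaining cases are $\alpha=(0,\dots,0)$ and $\alpha=(1,\dots,1)$, with images
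$$s\sum_i\lambda_i^m\qquad\text{and}\qquad s\sum_i\lambda_i^m\varepsilon_i.$$
By (F2), applied to the source and to $E_r$, the image of $\mathbb C[w,z]^{S_{rs}}$ is exactly $E_r^{S_r}$, with $\ell=1$. Taking $R$-invariants gives a surjection onto $E_r^{S_r\times\mu_N}$. Lemma 3.4 now yields
$$\beta(S_a\times S_b)\ge N(r-N)\ge 3r^2/16\ge a^2/\log^2a.$$

For the upper bounds, the $S_a$-invariants are generated in degree $a$ by (F2). Lemma B.3(a) and (c) then give $\beta\le a\cdot b!$. The bound on $\beta_{\rm sep}$ is Lemma B.6, with the rows as blocks, $M=S_a$ and $C=S_b$. ∎

### Proof of Theorem 4.1

*Upper bound.* We use narrowing, as defined before Lemma B.5. Apply Theorem 3.3 with $d=2\sqrt n$. Let $y$ and $y'$ lie in different $G$-orbits. We may assume that no invariant of degree at most $n$ separates them. In particular, they have the same multiset of entries on every orbit of nodes. Start with $X=Gy\cup Gy'$.

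Let $\Delta$ be an orbit outside $U$, with the embedding in $S_u\wr P_0\wr S_k$ from Lemma B.4. It has $k$ large blocks, each divided into small blocks of size $u$. Apply Lemma B.5 in three stages.

1. Apply it to the partition of $\Delta$ into large blocks. There are at most $2\cdot k!$ profiles.
2. Apply it inside each large block, to the partition into small blocks. There are at most $2k|P_0|$ profiles, since each arises from a large block of $y$ or $y'$ by an element of $P_0$.
3. Apply it inside each small block, to the partition into single nodes. There are at most $u!$ profiles.

Each stage fixes the multisets required by the next. Afterwards all remaining vectors agree on $\Delta$. The cost is at most
$$|\Delta|\log_2\bigl(4k\cdot k!\cdot|P_0|\cdot u!\bigr)=O(|\Delta|\sqrt n\log n).$$

Do this for every such $\Delta$. Then apply Lemma B.6 with $t\le\sqrt n/2$, at cost $O(n^{3/2}\log n)$. The remaining vectors lie in one $M$-orbit, hence in one $G$-orbit. The total cost is $O(n^{3/2}\log n)$.

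*Lower bound.* Let $W$ be the automorphism group of the rooted binary tree of depth $h\ge1$, acting on the $2^h$ leaves. For an inner node $v$, put $s_v(g)=1$ if $g$ maps the left child of $v$ to a right child, and $s_v(g)=0$ otherwise. Then $\chi(g)=(-1)^{\sum_vs_v(g)}$ is a character of $W$. Let $K=\ker\chi$.

For $c\in(-2,2)$, put $\xi=\sqrt{c+2}$ and define signed measures on $\mathbb R^{2^h}$ by
$$\nu_0(c)=\delta_c,\qquad \nu_h(c)=\frac{\nu_{h-1}(\xi)\otimes\nu_{h-1}(-\xi)-\nu_{h-1}(-\xi)\otimes\nu_{h-1}(\xi)}{2\xi}.$$
The entries of each support point are the $2^h$ distinct preimages of $c$ under the $h$-th iterate of $x^2-2$. By induction, the support is one free $W$-orbit, all weights have equal absolute value, and $g\nu_h(c)=\chi(g)\nu_h(c)$. So $\nu_h(c)$ is a nonzero multiple of the difference of the uniform measures on two distinct $K$-orbits.

We claim that, for every polynomial $f$, the integral $\int f\,d\nu_h(c)$ is a polynomial in $c$ of degree at most $2^{-h}\deg f-h/2$. This is clear for $h=0$. For the inductive step, split a monomial as $f=f_1f_2$ along the two subtrees, and put
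$$p(\xi)=\int f_1\,d\nu_{h-1}(\xi)\int f_2\,d\nu_{h-1}(-\xi).$$
Then $\deg p\le2^{1-h}\deg f-(h-1)$. The required integral is $(p(\xi)-p(-\xi))/(2\xi)$. It is a polynomial in $\xi^2=c+2$ of degree at most $(\deg p-1)/2$, which proves the claim.

The integral therefore vanishes when $\deg f<h2^{h-1}$. Hence $\beta_{\rm sep}(K)\ge h2^{h-1}$.

It remains to realize $K$ in a graph. Give the tree nodes types according to depth. Attach two nodes $(v,0)$ and $(v,1)$ to every tree node $v$. If $v$ is a leaf or the root, give $(v,\alpha)$ a new type determined by $\alpha$. Give all other attached nodes one further type.

For each inner node $v$ with children $v_0,v_1$, and each $(\iota,\alpha,\alpha')\in\mathbb Z_2^3$, add a node adjacent to
$$v_\iota,\qquad(v_0,\alpha),\qquad(v_1,\alpha'),\qquad(v,\iota+\alpha+\alpha').$$
These last nodes share a new type. The graph has fewer than $14\cdot2^h$ nodes.

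An automorphism consists of some $g\in W$ and maps $(v,\alpha)\mapsto(gv,\alpha+\kappa_v)$. The conditions are $\kappa_v=s_v(g)+\kappa_{v_0}+\kappa_{v_1}$ at inner nodes, and $\kappa_v=0$ at the leaves and the root. They are solvable exactly when $g\in K$. Extending vectors on the leaves by zero gives $\mathsf S(14\cdot2^h)\ge h2^{h-1}$. Monotonicity of $\mathsf S$ completes the proof. ∎

## B. Supplementary Lemmas

The first lemma is a standard local argument; compare Kemper (2002). Choosing $y$ to encode the node types shows that types do not change $\mathsf B(n)$ or $\mathsf S(n)$.

**Lemma B.1.** *Let $G\le\operatorname{Sym}(\Omega)$, and let $K$ be the stabilizer of $y\in\mathbb R^\Omega$. Then $\beta(K)\le\beta(G)$ and $\beta_{\rm sep}(K)\le\beta_{\rm sep}(G)$.*

*Proof.* Let $f$ be a homogeneous $K$-invariant of degree $D$. By the Chinese remainder theorem, there is a polynomial $F$ such that $F(y+x)$ equals $f(x)$ up to terms of degree above $D$, and $F$ vanishes to order above $D$ at the other points of $Gy$. The $G$-invariant $\tilde F=|K|^{-1}\sum_gF\circ g$ has the same expansion at $y$ up to degree $D$.

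Write $\tilde F$ as a polynomial in $G$-invariants $F_i$ of degree at most $\beta(G)$. The homogeneous components of $F_i(y+x)$ are $K$-invariants of degree at most $\beta(G)$. Comparing terms of degree $D$ expresses $f$ through them.

For the second claim, let $x$ and $x'$ lie in different $K$-orbits. For small $\epsilon>0$, the vectors $y+\epsilon x$ and $y+\epsilon x'$ lie in different $G$-orbits. If a $G$-invariant $F$ separates them, the $K$-invariant $F(y+\epsilon\,\cdot)$ separates $x$ and $x'$. ∎

**Lemma B.2.** *For large $r$ there are pairwise coprime integers $q_1,\dots,q_s\ge2$ with*
$$\frac r4<\prod_jq_j\le\frac r2,\qquad 3\le s=O\Bigl(\frac{\log r}{\log\log r}\Bigr),\qquad\sum_jq_j=O\Bigl(\frac{\log^2r}{\log\log r}\Bigr).$$

*Proof.* Take the odd primes up to $p$, where $p$ is the largest prime for which their product is at most $r/4$. Add the power of two that brings the product into $(r/4,r/2]$. By maximality of $p$ and Bertrand's postulate, this power is less than $4p$. Chebyshev's estimates give $p=\Theta(\log r)$ and $s=\Theta(p/\log p)$. The sum is at most $4ps$. ∎

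**Lemma B.3.** *Let a finite group $H$ act on algebras $A$ and $A'$.*

*(a) $\beta(A^H)\le\tau(H,A)+\beta(A)$.*

*(b) $\tau(H,A\otimes A')\le\tau(H,A)+\tau(H,A')$. If $K\le H$, then $\tau(K,A)\le\tau(H,A)$. If $K$ is normal, then $\tau(H,A)\le\tau(K,A)+\tau(H,A^K)$.*

*(c) $\tau(H,A)\le(|H|-1)\beta(A)$.*

*(d) If a transitive group $P\le S_k$ permutes the factors of $A^{\otimes k}$, then*
$$\tau(P,A^{\otimes k})\le k\min(k,\log|P|)\,\beta(A).$$

*Proof.* Write $A_+$ for the part of positive degree. By Nakayama's lemma, $\tau(H,A)$ is the top degree of $A/A_+^HA$.

(a) A homogeneous invariant of degree above $\tau(H,A)+\beta(A)$ lies in $A_+^HA_+$. Averaging places it in $(A_+^H)^2$.

(b) For the first and third claims, multiply sets of module generators. The second follows from $A^H\subseteq A^K$.

For (c) and (d), let $f_1,\dots,f_D$ be homogeneous of positive degree. Suppose there are $h_1,\dots,h_D\in H$ such that every $g\in H$ satisfies $gh_if_i=f_i$ for some $i$. Then
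$$0=\sum_{g\in H}\prod_i(f_i-gh_if_i)=\sum_{Z\subseteq[D]}(-1)^{|Z|}\prod_{i\notin Z}f_i\cdot\sum_{g\in H}g\Bigl(\prod_{i\in Z}h_if_i\Bigr).$$
All terms with $Z\ne\emptyset$ lie in the ideal generated by invariants of positive degree. Hence so does $f_1\cdots f_D$.

(c) Take $D=|H|$, and let the $h_i$ run through $H$.

(d) Assume $k\ge2$. Let each $f_i$ be a generator of $A$ placed in a factor $v_i\in[k]$. It suffices to arrange that every $g\in P$ has $gh_iv_i=v_i$ for some $i$.

If $D>k(k-1)$, some factor $v$ occurs $k$ times. Choose the corresponding $h_iv$ to run through $[k]$.

If $D\ge k\log|P|$, choose the $h_i$ independently and uniformly. The expected number of elements $g$ that fail is $|P|(1-1/k)^D<1$, so some choice works. ∎

**Lemma B.4.** *Let $n$ be large and $d\ge2\sqrt n$. Let $P$ be transitive of degree at most $n$, with no alternating composition factor of degree above $d$. Then $P\le S_u\wr P_0\wr S_k$ as a permutation group, where $u,k\le\sqrt n$ and $P_0$ is transitive of some degree $m$. Moreover, $m\le d$ or $|P_0|<50m^{\sqrt m}$.*

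*Proof.* If the degree is at most $\sqrt n$, take $m=k=1$. Otherwise take a maximal chain of block systems, and choose consecutive block sizes $u\le\sqrt n<um$. There are $k<\sqrt n$ large blocks. The stabilizer of a large block induces a primitive group $P_0$ on its $m$ small blocks. The standard embedding of imprimitive groups gives the inclusion.

Suppose that $m>d$ and $P_0\ge A_m$. The kernel of the action on large blocks has index at most $k!<m!/2$. Its image in $P_0$ is therefore a nontrivial normal subgroup, and so contains $A_m$. This makes $A_m$ a composition factor of $P$, a contradiction. Now apply (G3). ∎

A finite set $X\subset\mathbb R^\Omega$ can be *narrowed* to a nonempty subset $X'$ *at cost $D$* if some polynomial of degree at most $D$ equals $1$ on $X'$ and $0$ on $X\setminus X'$. Costs add under successive narrowings.

Suppose that a union $Gy\cup Gy'$ of two distinct orbits is narrowed, at cost $D$, to a subset of one orbit. Summing the polynomial over $G$ gives an invariant of degree at most $D$ that is positive on one orbit and zero on the other.

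**Lemma B.5.** *Suppose that all vectors of $X$ have the same multiset of entries on a set $\Delta$. Fix a partition of $\Delta$. The profile of a vector is the list of its multisets of entries on the parts. If $X$ has at most $N$ profiles, it can be narrowed to a set with one profile at cost $|\Delta|\log_2N$.*

*Proof.* It suffices to halve the number of profiles at cost $|\Delta|$. Choose a part $S$ on which the multiset varies. Let $Z$ be the set of values whose multiplicity on $S$ varies over $X$. Some $c\in Z$ occurs at most $|\Delta|/|Z|$ times in the common multiset on $\Delta$.

Let $p$ have degree less than $|Z|$, with $p(c)=1$ and $p=0$ on $Z\setminus\{c\}$. On $X$, the sum $\sum_{v\in S}p(x_v)$ equals the multiplicity of $c$ on $S$ plus a constant. It takes at least two and at most $|\Delta|/|Z|+1$ values. Keep the value attained by the fewest profiles. Lagrange interpolation in this sum does so at cost at most $|\Delta|$. ∎

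**Lemma B.6.** *Let $G\le S_n$ satisfy (1) and (2) of Theorem 3.3, with arbitrary $m_j$, and put $t=\sum_j|B_j|$. Suppose that no $G$-invariant of degree at most $n$ separates $y$ and $y'$. Then every nonempty $X\subseteq Gy\cup Gy'$ can be narrowed, at cost*
$$n\bigl(t+\log_2(2\cdot t!)\bigr),$$
*to a set whose restrictions to $U$ lie in one $M$-orbit.*

*Proof.* Initially the restrictions meet at most $2\cdot t!$ orbits of $M$. For an $L_j$-orbit $O\subset\mathbb R^{B_j}$, let $N_{j,O}(x)$ count the blocks of $U_j$ on which $x$ lies in $O$. These counts are complete invariants for the action of $M$ on $\mathbb R^U$. We make them constant on $X$, treating one block size at a time.

Suppose that there are $w$ blocks of size $b$. The *content* of a block is its multiset of entries. By (F2), the invariants of $S_b\wr S_w$ are generated in degree $wb\le n$. Hence all vectors of $X$ have the same multiset of contents on these blocks. List the distinct contents as $\sigma_1,\sigma_2,\dots$, with multiplicities $w_1\ge w_2\ge\cdots$. Then $iw_i\le w$.

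Process the contents from last to first. When we reach $\sigma_i$, the counts for all later contents are already constant on $X$.

For an $L_j$-orbit $O$ of content $\sigma_i$, there is an $L_j$-invariant polynomial of degree at most $(i-1)b+b^2$ that equals $1$ on $O$ and $0$ on all other vectors with content among $\sigma_1,\dots,\sigma_i$. To construct it, exclude each earlier content by a symmetric polynomial of degree at most $b$. Multiply by a Lagrange interpolant on the grid of values of $\sigma_i$, and average over $L_j$.

Sum this polynomial over the blocks of $U_j$. Blocks with later contents contribute a constant on $X$. So $N_{j,O}$ agrees on $X$ with a polynomial of degree at most $(i-1)b+b^2$.

Consider the vector of all counts $N_{j,O}$ of content $\sigma_i$. Its entries sum to $w_i$. If it is constant on $X$, do nothing. Otherwise choose the value $(a_{j,O})$ attained by the fewest of the remaining $M$-orbits of restrictions. The product
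$$\prod_{j,O}\binom{N_{j,O}}{a_{j,O}}$$
equals $1$ at that value. It equals $0$ at every other value, because some count is then smaller than the corresponding $a_{j,O}$. This narrowing costs at most
$$w_i\bigl((i-1)b+b^2\bigr)\le n+w_ib^2.$$

Each such step at least halves the number of $M$-orbits met by the restrictions. So there are at most $\log_2(2\cdot t!)$ steps over all block sizes. The terms $w_ib^2$ sum to at most $\sum_jm_j|B_j|^2\le nt$, which gives the stated cost. ∎
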